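# Networked $K$-Means Converges, but Its Limit Cannot Be Computed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the networked $K$-means ($NK$-means) algorithm of Kar and Swenson, in which agents cluster distributed data by exchanging cluster heads with their neighbors. The heads are known to converge, and after a finite time the partitions are optimal for the limit. We show that this guarantee cannot be made quantitative. We construct one regular network on which $NK$-means with $K=2$ simulates a universal counter machine, for every value of the penalty parameter $\rho$, although every agent holds the same two data points. The input is encoded in rational initial heads. If the machine halts, the algorithm converges to the clustering of cost zero. If it does not, all heads converge to the midpoint of the data. Thus the limit cannot be computed even approximately, and the finite convergence time has no computable upper bound.

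## 1. Introduction

$K$-means clustering is often required in networks whose nodes cannot pool their data. Kar and Swenson (2019) proposed the $NK$-means algorithm for this setting. Each agent assigns its points to the nearest of its own cluster heads. It then moves each head toward a weighted average of the assigned points and the corresponding heads of its neighbors. Kar and Swenson proved that the heads converge from every initialization, and that the partitions are optimal for the limiting heads after a finite time $T$.

Their proof gives no estimate of $T$. One might expect an estimate to exist, since the centralized algorithm of Lloyd never returns to a partition that it has left and therefore stops within about $K^N$ iterations on $N$ points. In this paper we show that no computable estimate exists.

**Main Contributions.** Our results are as follows.

1. For every rational step size $\alpha\in(0,1/2)$ and every counter machine, we construct a network on which $NK$-means simulates the machine for all $\rho\in\mathbb N_+$ (Theorem 1). There are two clusters and two distinct data points in $\mathbb R^3$, and no assignment is ever tied.

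2. We deduce that, on a fixed instance, it is undecidable whether given rational initial heads lead to the optimal clustering, and that no computable function of these heads bounds $T$ (Corollary 2).

3. We show that $T$ has no computable bound in the plane either, with data supported on three collinear points (Corollary 3).

**Related Work.** Armacki et al. (2024, 2026) prove convergence of the heads and finite-time convergence of the clusters for a gradient-based relative of $NK$-means with general losses. Yang et al. (2025) give a descent method for a related penalized objective. These convergence statements do not bound the time at which the clusters settle, and we know of no published lower bound on that time.

For Lloyd's algorithm, Vattani (2011) proved an exponential lower bound in the plane, and Roughgarden and Wang (2016) proved that computing the output is PSPACE-complete. These results use growing datasets. Our dataset is fixed, and our lower bound exceeds every computable function, which is impossible for Lloyd's algorithm.

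Lee et al. (2023) and Boche et al. (2025) rule out computable stopping criteria for other optimization methods, in the setting of computable real numbers and functions. Our inputs are rational, and all iterates can be computed exactly.

Turing universality is known for piecewise affine maps (Moore, 1990) and diffusive influence systems (Chazelle, 2015), where the switching rule can be designed. It is also known for symmetric analog Hopfield networks with an external clock (Šíma et al., 2000). In our setting the switching rule is prescribed, the links are undirected and unweighted, there is no external clock, and every trajectory converges.

Several of our tools are classical. We obtain signed weights from graph lifts (see Bilu and Linial, 2006). Our clocks are neurons of the type studied by Nagumo and Sato (1972). The use of three clock phases to send signals one way through symmetric couplings comes from the parametron (Goto, 1959).

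**Organization.** Sections 2 and 3 give notation and preliminaries. Section 4 states the main results, and Section 5 gives a small example. Section 6 implements a counter machine with imprecise registers. Section 7 implements its finite control by a relay network. Section 8 constructs the communication graph. Section 9 combines these parts to prove the main results, and Section 10 concludes.

## 2. Notation

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. The identity matrix is $I$, and the indicator of a condition is $\mathbf 1[\cdot]$. We set $\operatorname{sgn}(0)=1$. The neighborhood of agent $m$ in a graph $G$ is $\Omega_m$, and the Laplacian of $G$ is $L$. Datasets are counted with multiplicity. Appendix A lists the recurring symbols.

## 3. Problem Formulation and Preliminaries

### 3.1 The $NK$-means algorithm

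There are $M$ agents on a connected graph $G$. Agent $m$ holds a finite dataset $\mathcal D_m\subset\mathbb R^p$ and heads $\mathbf x_m^1(t),\dots,\mathbf x_m^K(t)$. The tuple of all heads is $\mathbf x_t$, and we call $\mathbf x_0$ the *seed*.

At time $t$, agent $m$ assigns each of its points to a nearest head, which gives clusters $\mathcal C_m^k(t+1)$. It then sets

$$
\mathbf x_m^k(t+1)=(1-\alpha)\mathbf x_m^k(t)+\alpha\,
\frac{\rho^{-1}\sum_{\mathbf y\in\mathcal C_m^k(t+1)}\mathbf y+\sum_{m'\in\Omega_m}\mathbf x_{m'}^k(t)}
{\rho^{-1}|\mathcal C_m^k(t+1)|+|\Omega_m|}. \tag{1}
$$

The associated objectives are

$$
J^\rho(\mathbf x,\mathcal C)=\frac1\rho\sum_{m,k}\sum_{\mathbf y\in\mathcal C_m^k}\|\mathbf y-\mathbf x_m^k\|^2+\sum_{\text{edges }\{m,m'\}}\sum_k\|\mathbf x_m^k-\mathbf x_{m'}^k\|^2
$$

and $Q^\rho(\mathbf x)=\min_{\mathcal C}J^\rho(\mathbf x,\mathcal C)$. Let $\mathcal U_{\mathbf x}$ be the set of partitions attaining this minimum.

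Kar and Swenson (2019, Sections 6 and 8) prove the following. Suppose that the data contain at least $K$ distinct points and that

$$
0<\alpha<\frac{\min_m|\Omega_m|}{\rho^{-1}\max_m|\mathcal D_m|+\lambda_{\max}(L)}. \tag{2}
$$

Then there is an explicit constant $c_{\rm desc}>0$, independent of the seed, with

$$
Q^\rho(\mathbf x_{t+1})\le Q^\rho(\mathbf x_t)-c_{\rm desc}\|\mathbf x_{t+1}-\mathbf x_t\|^2. \tag{3}
$$

Moreover, $\mathbf x_t$ converges to a limit $\breve{\mathbf x}$, and the *convergence time*

$$
T(\mathbf x_0)=\min\{T:\ \mathcal C_t\in\mathcal U_{\breve{\mathbf x}}\text{ for all }t\ge T\}
$$

is finite. To make these quantities functions of the seed, we fix an arbitrary rule for breaking ties.

### 3.2 The two-point instance

Let $\mathbf e=(0,0,1)$. The *two-point instance* on $G$ has $K=2$ and $\mathcal D_m=\{\mathbf e,-\mathbf e\}$ for every $m$. Let $\mathbf x^*$ be the configuration in which every agent has heads $(\mathbf e,-\mathbf e)$. These heads have $K$-means cost $0$ on the joint dataset, whereas two heads at the origin have cost $2M$.

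### 3.3 Counter machines

A two-counter machine is a finite program acting on two nonnegative integers. An instruction increments a counter, or tests a counter for zero and decrements it if it is nonzero, or halts. The next instruction may depend on the test. On input $n$ the counters start at $(n,0)$. There is a fixed machine for which the set of halting inputs is undecidable (Minsky, 1967, Chapter 14).

## 4. Main Results

Our main result ties the limit of $NK$-means to the outcome of an arbitrary computation.

**Theorem 1.** *Let $\alpha\in(0,1/2)$ be rational and let $\mathfrak M$ be a two-counter machine. There is a connected regular graph $G$ whose two-point instance satisfies (2) for every $\rho\in\mathbb N_+$ and has the following property. From $\rho$ and $n\ge0$ one can compute a rational seed $\mathbf x_0$ such that $NK$-means never encounters a tie, and:*

*(i) If $\mathfrak M$ does not halt on $n$, then $\mathbf x_t\to\mathbf 0$, and the partition changes infinitely often.*

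*(ii) If $\mathfrak M$ halts on $n$, then $\mathbf x_t\to\mathbf x^*$, the partition is eventually constant, and $T(\mathbf x_0)$ is at least the running time of $\mathfrak M$.*

Choosing a machine with undecidable halting set gives the following consequence.

**Corollary 2.** *For every rational $\alpha\in(0,1/2)$ there is a fixed two-point instance, satisfying (2) for all $\rho\in\mathbb N_+$, such that the following hold for each $\rho$ when the input is a rational seed.*

*(i) It is undecidable whether the limit is optimal, and whether the partition is eventually constant.*

*(ii) No algorithm computes the limit with error less than $1/2$.*

*(iii) No total computable function of $\mathbf x_0$ bounds $T(\mathbf x_0)$, even if the bound is required only when the limit is optimal.*

A third data location allows us to remove one dimension.

**Corollary 3.** *For every rational $\alpha\in(0,1/2)$ there is a fixed instance in $\mathbb R^2$, with $K=2$ and data supported on three collinear points, that satisfies (2) for all $\rho\in\mathbb N_+$. For each $\rho$, it is undecidable whether a rational seed gives $\mathbf x_t\to\mathbf 0$, and $T$ has no computable bound.*

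These results are proved in Section 9.

### 4.1 Discussion

**Stopping rules.** Consider any computable rule that stops the algorithm on every rational seed of the instance in Corollary 2. On some seed with optimal limit, it must stop while every agent still keeps both points in one cluster. Otherwise, by the proof of Theorem 1, its stopping time would bound the running time of $\mathfrak M$. This holds even if the rule sees the entire network.

**The parameter $\rho$.** Kar and Swenson show that large $\rho$ makes the limits of $NK$-means close to Lloyd's minima. Since one graph serves for all $\rho$ in Theorem 1, large $\rho$ does not give $NK$-means a running-time guarantee like that of Lloyd's algorithm.

**More clusters.** The construction extends to every $K\ge2$. Give each agent the same $K-2$ additional distinct points, far from the origin, and seed a head on each. These heads never move and never affect the first two. For $K=5$, take the new points to form a large triangle around the origin in the plane orthogonal to $\mathbf e$. All initial heads then lie in the convex hull of the data.

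**Scope.** These are worst-case results in exact arithmetic. The graph is very large, and the seeds are specially chosen and differ between agents. We make no claim about random seeds.

## 5. Illustrative Example

Take the two-point instance on a single edge, with $\rho=1$ and $\alpha=1/5$, so that (2) holds. Give agent 1 the heads $(u_1,0,0)$ and $(u_2,0,0)$, and give agent 2 their negatives. This form is preserved by (1).

The head nearer to the origin receives both points and is multiplied by $\frac45-\frac15\cdot\frac13=\frac{11}{15}$. The other head is multiplied by $\frac45-\frac15=\frac9{15}$. Thus the winning head shrinks more slowly and may lose at the next step. For example, $(u_1,u_2)$ evolves as

$$
(10,11)\ \longmapsto\ \tfrac1{15}(110,99)\ \longmapsto\ \tfrac{11}{25}(10,11).
$$

The heads converge geometrically, while the partition alternates forever without a tie.

Kar and Swenson note that their theorem leaves room for such oscillation. The descent inequality (3) permits it because the oscillation takes place at a shrinking scale. Our construction makes the oscillation carry out a computation. The first coordinate of the heads runs a finite automaton, and the second stores the counters. The third separates $\mathbf e$ from $-\mathbf e$ if the machine halts.

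## 6. Counting with Drifting Registers

The registers available to us will drift, and it will be possible to read them only to within a tolerance $E$ that depends on $\rho$. We first show that one finite automaton can compute with such registers for all large $E$.

A *controller* is a deterministic finite automaton attached to six real registers $V_0,\dots,V_5$. In each *cycle*, its state determines a command *up*, *down* or *read* for each register. Register $j$ returns an answer $B_j\in\{\pm1\}$, and the state and answers determine the next state. The registers change by

$$
V_j\leftarrow V_j+B_j+\Delta,\qquad |\Delta|\le 1/100. \tag{4}
$$

The drift $\Delta$ may vary from cycle to cycle, but it is the same for all six registers. An execution is *$E$-valid* if

- *up* is answered by $+1$ and *down* by $-1$;
- *read* is answered by $+1$ when $V_j\le -E$, and by $-1$ when $V_j\ge E$.

**Lemma 4.** *For every two-counter machine $\mathfrak M$ there is a controller, with an absorbing set of final states, that has the following property. Let $E\ge100$, $n\ge0$ and $U=80(E+3)$. Consider an $E$-valid execution whose initial registers are each within $1$ of*

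$$
(0,\ 0,\ 4^nU,\ U,\ U,\ U). \tag{5}
$$

*Then $V_j\ge-3E-20$ throughout. If the execution is infinite, it reaches a final state if and only if $\mathfrak M$ halts on $n$, and it uses at least one cycle per instruction.*

**Proof.** Put $E'=E+3$ and $X_j=(V_j-V_0)/2$ for $j\ge1$. The drift does not affect these differences. The controller works in *rounds* of eleven cycles.

- In cycle 1 it reads all registers. We call register $j$ *empty* in this round if its answer is $+1$.
- In cycle 2 it moves each register in the direction opposite to its answer.
- In cycle 3 it moves all registers in the direction of the first answer of register 0.
- In cycles 4–11 it gives register $j$ exactly $4+m_j$ ups and $4-m_j$ downs, where $m_0=0$ and $m_j\in\{-2,\dots,4\}$.

A round therefore adds $m_j$ to $X_j$. The controller will choose $m_j<0$ only when register $j$ is nonempty.

**Claim 1.** *At the start of every round, $|V_0|\le E+2$ and $X_j\ge -E'$. If register $j\ge1$ is empty, then $|X_j|\le E'$.*

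A round changes $V_0$ by its first answer plus a drift of size at most $0.11$. That answer points toward zero when $|V_0|\ge E$, which proves the first bound. An empty register has $V_j<E$, so $X_j<E+1$. A nonempty register has $V_j>-E$, so $X_j>-E-1$, and it loses at most $2$. This proves the claim.

It follows that $V_j\ge-3E-8$ at the start of a round, and $V_j\ge-3E-20$ during it.

We use $X_1$ as scratch space, with $|X_1|\le E'$ between the following subroutines. Each loop iteration takes one round, and all loops terminate by Claim 1.

*Multiplication of $X$.* While $X$ is nonempty, add $(-1,4)$ to $(X,X_1)$. Then, while $X_1$ is nonempty, add $(1,-1)$ to $(X,X_1)$. If $X_{\rm mid}$ is the value of $X$ between the loops, then

$$
X_{\rm new}=4X_{\rm old}-3X_{\rm mid}+X_{1,\rm old}-X_{1,\rm new}.
$$

Hence $|X_{\rm new}-4X_{\rm old}|\le5E'$.

*Comparison of $X$ and $X'$.* While both are nonempty, add $(-2,-1,1)$ to $(X,X',X_1)$. Record whether $X$ is empty when this loop ends. Then, while $X_1$ is nonempty, add $(2,1,-1)$.

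The quantity $X-2X'$ is invariant. It is at most $3E'$ if $X$ was recorded as empty, and at least $-3E'$ otherwise. The record therefore gives its sign whenever $|X-2X'|>3E'$. Since $X+2X_1$ and $X'+X_1$ are also invariant, the subroutine changes each of $X$ and $X'$ by at most $4E'$.

Say that $X$ has *exponent* $k\ge0$ if

$$
|X-40\cdot4^kE'|\le(8\cdot4^k-7)E'.
$$

A change of at most $4E'$ followed by a multiplication raises the exponent by one, because $4(8\cdot4^k-7+4)+5=8\cdot4^{k+1}-7$.

Represent the two counters by the pairs $(X_2,X_3)$ and $(X_4,X_5)$. The value of a pair $(X,X')$ is the exponent of $X$ minus that of $X'$. By (5), the initial values are $n$ and $0$.

To increment, multiply $X$. To decrement, multiply $X'$. To test for zero, compare $X$ and $X'$ and then multiply both. A variable of exponent $k$ lies in $4^kE'\,[32,48]$. Thus $X-2X'\le-16E'$ when the value is zero and $X-2X'\ge32E'$ when it is positive, so the test is correct.

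When $\mathfrak M$ halts, the controller enters final states in which it repeats rounds with all $m_j=0$. ∎

## 7. Relay Networks

A *relay network* is a rational square matrix $R$ indexed by a finite set $\mathcal I$ of *ports*. A *$\nu$-run* with inputs $y(t)\in\mathbb R^{\mathcal I}$ is a sequence satisfying

$$
\sigma_j(t)=\operatorname{sgn}\big(\xi_j(t)+y_j(t)\big),\qquad
\|\xi(t+1)-R\xi(t)+\sigma(t)\|_\infty\le\nu. \tag{6}
$$

The next lemma shows that such a network can iterate any finite map, even though all its feedback couplings are symmetric and weak.

**Lemma 5.** *Let $\mathcal J$ be a finite set with a distinguished element $\star$. Let $\Phi:\{\pm1\}^{\mathcal J}\to\mathbb Z^{\mathcal J}$ and $B(-1)\in\{\pm1\}^{\mathcal J}$, and let $\theta,\epsilon\in(0,1)$ be rational. For a sufficiently large odd integer $\tau$, put $P=3\tau$ and $q=\theta^{\tau-1}$. Then there are a relay network $R$ on a set $\mathcal I\supset\mathcal J$, a port $o\notin\mathcal J$, a rational vector $\xi(0)$, and constants $\nu,Y>0$ with the following properties.*

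*(a) $R$ is block lower triangular with three symmetric diagonal blocks. Each is within $(1-\theta)/4$ of $\theta I$ in $\|\cdot\|_\infty$, and $\mathcal J$ lies in the last block.*

*(b) Consider a $\nu$-run from $\xi(0)$, and let $B(l)$ be the restriction of $\sigma(lP)$ to $\mathcal J$. Suppose that up to some time the inputs satisfy*

$$
y_o\ge Y,\qquad 0\le y_j\le\tfrac12\ \ (j\in\mathcal J),\qquad y_j=0\ \text{ at all other ports}. \tag{7}
$$

*Then the following hold up to and including that time.*

1. *For $j\in\mathcal J$ and $l\ge0$, we have $|\xi_j(lP)/q^2-\Phi_j(B(l-1))|\le\epsilon$.*
2. *At the $P-1$ times strictly between consecutive multiples of $P$, we have $\xi_\star\ge1$, and the sign $\sigma_j$ alternates for each $j\in\mathcal J\setminus\{\star\}$.*
3. *We have $\xi_j(t)+y_j(t)\ne0$, except possibly when $j\in\mathcal J$ and $P$ divides $t$.*

**Proof.** We construct $R$ together with $P$-periodic reference sequences satisfying

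$$
\bar\xi(t+1)=R\bar\xi(t)-\bar\sigma(t). \tag{8}
$$

Unspecified entries of $R$ are zero.

**The bias port.** The first block consists of $o$. Set $R_{oo}=\theta$, $\bar\sigma_o=1$, $\bar\xi_o=-1/(1-\theta)$ and $Y=2+1/(1-\theta)$.

**The clocks.** The second block has one port for each $k\in\mathbb Z_P$, with $R_{kk}=\theta$. Let $\bar\sigma_k(t)=1$ if $t\equiv k\pmod P$, and let $\bar\sigma_k(t)=-1$ otherwise. With $[\cdot]$ denoting the residue in $\{0,\dots,P-1\}$, put

$$
\bar\xi_k(t)=\frac{\theta^{P-1}+\theta^{P-2}-2\theta^{[t-k-1]}}{1-\theta^P}.
$$

This number is nonzero and has sign $\bar\sigma_k(t)$. Direct substitution shows that $\bar\xi_k(t+1)-\theta\bar\xi_k(t)+\bar\sigma_k(t)$ is independent of $t$. Choose $R_{ko}$ so that $R_{ko}\bar\xi_o$ equals this constant. Then (8) holds at the clocks.

Since $\bar\xi_k(t+1)=\bar\xi_{k-1}(t)$, the sequence $\bar\sigma_k$ is a rational linear combination of $\bar\xi_{k-1}$, $\bar\xi_k$ and $\bar\xi_o$. Consequently, the sequences $\bar\xi_o$ and $\bar\xi_k$ span all rational $P$-periodic sequences.

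**The gates.** The third block is $\mathcal J_0\cup\mathcal J_1\cup\mathcal J_2$. Here $\mathcal J_0=\mathcal J$, and $\mathcal J_1,\mathcal J_2$ are copies of $\{\pm1\}^{\mathcal J}$. Subscripts are taken modulo 3. Give each gate $j\in\mathcal J_i$ an affine function $f_j$ of a sign vector $b$ on $\mathcal J_{i-1}$:

$$
f_j(b)=\begin{cases}
\langle B',b\rangle-|\mathcal J|+1,& j=B'\in\mathcal J_1,\\
b_{B'},& j=B'\in\mathcal J_2,\\
\sum_{B'}\Phi_j(B')(1+b_{B'})/2,& j\in\mathcal J_0.
\end{cases}
$$

Suppose that $\mathcal J_0$ has signs $B$ and that the layers take the signs of these functions in turn. In each of $\mathcal J_1$ and $\mathcal J_2$, only the gate labeled $B$ is positive, and $|f_j|\ge1$ at every gate. The values returned to $\mathcal J_0$ are then $\Phi(B)$.

Write $f_j(b)=\vartheta_j+\sum_{k\in\mathcal J_{i-1}}W_{jk}b_k$. Complete $W$ to a symmetric matrix, with zeros inside each layer. This is consistent because the three pairs $\{\mathcal J_i,\mathcal J_{i-1}\}$ are distinct. The matrix $W$ does not depend on $\tau$. Take the third diagonal block of $R$ to be

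$$
\Gamma=\theta\Big(I-\frac{q}{\tau-1}W\Big).
$$

Then (a) holds for large $\tau$.

A gate in $\mathcal J_i$ is *open* at times $t\equiv i\tau\pmod P$ and *closed* otherwise. At open times set $\bar\sigma_j=0$ and $\bar\xi_j=q^2\vartheta_j$. On each interval of closed times set $\bar\xi_j=4\bar\sigma_j$, where $\bar\sigma_\star=1$ and the signs of every other gate alternate. By the spanning property, we can choose the entries of $R$ from the first two blocks into the gates so that (8) holds.

**Analysis of a run.** For $i\ge0$, let $b(i)$ equal $\sigma(i\tau)$ on $\mathcal J_i$ and zero on the other gates. Let $b(-1)$ be supported on $\mathcal J_2$, with value $+1$ at $B(-1)$ and $-1$ at the other gates of $\mathcal J_2$. Set $\xi(0)=\bar\xi(0)-\Gamma^{\tau-1}b(-1)$, where the correction acts only on gates.

We show by induction that the bias port, the clocks and the closed gates have their reference signs. If this holds before time $t$, then (6) and (8) give

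$$
\xi(t)=\bar\xi(t)-\sum_{-1\le i<t/\tau}\Gamma^{\,t-1-i\tau}\,b(i)+\mathrm{err}(t),
\qquad \|\mathrm{err}(t)\|_\infty\le\nu\sum_{k\ge0}\|R^k\|_\infty. \tag{9}
$$

The series converges by (a). Choose $\nu$ so that this error bound is smaller than $\epsilon q^2/2$ and smaller than every clock value $|\bar\xi_k(t)|$. The bias port and the clocks then have strictly the correct signs at time $t$.

For $0\le k\le3(\tau-1)$, the binomial theorem gives

$$
\Gamma^k=\theta^k\Big(I-\frac{kq}{\tau-1}W+O(q^2)\Big), \tag{10}
$$

with a constant depending only on $W$. For large $\tau$ we have $\|\Gamma\|_\infty\le1$ and $\|\Gamma^{\tau-1}\|_\infty\le2q\le1/2$. The sum over $i$ in (9) therefore has norm at most $\sum_{k\ge0}(2q)^k\le2$. At a closed gate it follows that

$$
\bar\sigma_j(\xi_j+y_j)\ge4-2-\tfrac12-\tfrac12=1,
$$

and likewise $\xi_\star\ge1$ when $\star$ is closed. This completes the induction and proves item 2.

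Now let $t=i\tau$ and $j\in\mathcal J_i$. The sum in (9) is $\sum_{k=1}^{i+1}\Gamma^{k\tau-1}b(i-k)$. The vectors $b(i-1)$ and $b(i-2)$ vanish at $j$. By (10), the $j$th entry of the term $k=1$ is $-q^2(Wb(i-1))_j+O(q^3)$, and that of the term $k=2$ is $O(q^3)$. The remaining terms total at most $\sum_{k\ge3}(2q)^k=O(q^3)$. Hence, for large $\tau$,

$$
\big|\xi_j(i\tau)-q^2f_j(b(i-1))\big|\le\epsilon q^2.
$$

Applying this to the three layers in turn proves items 1 and 3. ∎

## 8. The Communication Graph

We now construct a graph on which $NK$-means reduces to a system with freely chosen symmetric matrices.

Fix a rational $\alpha\in(0,1/2)$ and a port set $\mathcal I$ containing $o$ and $\star$. Let $S_a,S_h$ be symmetric rational matrices on $\mathcal I$ and let $c$ be rational, with

$$
\|S_a\|_\infty+\|S_h\|_\infty<\alpha/4,\qquad 0<c\le\alpha/20. \tag{11}
$$

Put $c_o=0$, and $c_j=c$ for $j\ne o$. Define $c'$ by

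$$
1-\alpha-\alpha c'=(1-\alpha-\alpha c)^2. \tag{12}
$$

Expanding the square shows that $1-\alpha\le c'\le1-\alpha+2c$.

### 8.1 Types and edges

Let $r=1-\alpha/2$. Choose a finite list $\Psi$ of numbers, each equal to $1$ or $-r$, with mean zero. Their mean square is $r$.

A *type* is a tuple $u=(j,s_1,s_2,s_3,\psi)$, where $j\in\mathcal I$, each $s_i\in\{\pm1\}$, and $\psi$ is an entry of $\Psi$. Different entries count as different types. We abbreviate $s=s_1s_2$.

By (11), there is a symmetric rational matrix $\Lambda$ with row sums $\alpha/4$ and $\Lambda_{jk}>|(S_a)_{jk}|+|(S_h)_{jk}|$. To obtain it, add a small constant to these lower bounds and then increase the diagonal. Define

$$
\begin{aligned}
\Pi(u,u')=\frac1{8|\Psi|}\Big[&\Lambda_{jj'}+(S_a)_{jj'}s_1s_1'+(S_h)_{jj'}s_2s_2'\\
&+\mathbf 1[j=j']\,(1+ss')\Big(1-\frac\alpha4-c_js_3s_3'-\frac{c'}r\psi\psi'\Big)\Big].
\end{aligned}
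$$

Since $c'/r\le1-\alpha/2+3c$, the last factor is at least $\alpha/4-4c>0$. Thus $\Pi$ is symmetric, with positive rational entries. Averaging over $s_1',s_2',s_3',\psi'$ shows that its rows sum to one, and that it acts on functions of the type as follows:

$$
\begin{aligned}
s_1a_j&\mapsto s_1(S_aa)_j, &\qquad s_3z_j\mathbf 1[s=\pm1]&\mapsto-c_j\,s_3z_j\mathbf 1[s=\pm1],\\
s_2h_j&\mapsto s_2(S_hh)_j, & \psi\mathbf 1[j=\star,s=1]&\mapsto-c'\,\psi\mathbf 1[j=\star,s=1].
\end{aligned} \tag{13}
$$

Let $d$ be a positive integer for which all the numbers $d\,\Pi(u,u')$ are even integers. The agents are the pairs $(u,i)$ with $i\in\mathbb Z_{d+1}$. Join $(u,i)$ to $(u',i')$ when

$$
i-i'\in\{\pm1,\dots,\pm d\,\Pi(u,u')/2\}\pmod{d+1}.
$$

The resulting graph $G$ is simple, connected and $d$-regular. An agent of type $u$ has exactly $d\,\Pi(u,u')$ neighbors of type $u'$. Since $\lambda_{\max}(L)\le2d$, condition (2) holds for all $\rho$ once $d/(2+2d)>\alpha$. We are free to take $d$ arbitrarily large.

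### 8.2 The reduced system

A *reduced state* consists of $a,h,z\in\mathbb R^{\mathcal I}$ and $\zeta\in\mathbb R$. It is *encoded* by giving each agent of type $u$ the heads

$$
\begin{aligned}
\mathbf x^1&=\big(s_1a_j+s_2h_j,\ \ s_3z_j\mathbf 1[s=1],\ \ \psi\zeta\,\mathbf 1[j=\star,s=1]\big),\\
\mathbf x^2&=\big(s_1a_j-s_2h_j,\ \ s_3z_j\mathbf 1[s=-1],\ \ 0\big).
\end{aligned} \tag{14}
$$

We call the agents with $j=\star$ and $s=1$ *trigger agents*. For encoded heads,

$$
\|\mathbf x^1\mp\mathbf e\|^2-\|\mathbf x^2\mp\mathbf e\|^2
=s(4a_jh_j+z_j^2)+\mathbf 1[j=\star,s=1]\,(\psi^2\zeta^2\mp2\psi\zeta). \tag{15}
$$

Put

$$
\delta=\frac1{\rho d+1},\qquad \beta=\frac\alpha{1+\delta},\qquad
\sigma_j=\operatorname{sgn}(4a_jh_j+z_j^2),\qquad\Sigma=\operatorname{diag}(\sigma).
$$

The *reduced system* is the iteration

$$
\begin{aligned}
a^+&=(1-\alpha)a+\beta S_aa+\beta\delta\,\Sigma S_hh, &\qquad z_j^+&=\big(1-\alpha-\beta c_j(1+\delta\sigma_j)\big)z_j,\\
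h^+&=(1-\alpha)h+\beta S_hh+\beta\delta\,\Sigma S_aa, & \zeta^+&=\big(1-\alpha-\beta c'(1+\delta\sigma_\star)\big)\zeta.
\end{aligned} \tag{16}
$$

The multipliers of $z_j$ and $\zeta$ lie in $(0,1-\alpha]$.

Call an agent *compliant* if it assigns both points to head 2 when $s\sigma_j=1$, and both points to head 1 when $s\sigma_j=-1$.

**Lemma 6.** *Suppose that $\mathbf x_t$ encodes a reduced state. Then every agent that is compliant at time $t$ has, at time $t+1$, the heads (14) of the successor state (16).*

**Proof.** Each cluster of a compliant agent has data sum zero. By (1), each new head is $1-\alpha$ times the old head, plus a multiple of the average over the neighbors. The multiple is $\alpha=\beta(1+\delta)$ for the empty cluster and $\alpha d/(d+2/\rho)=\beta(1-\delta)$ for the full cluster. It therefore equals $\beta(1+\delta s\sigma_j)$ for head 1 and $\beta(1-\delta s\sigma_j)$ for head 2.

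The averages are given by (13). The first coordinates of the two new heads are

$$
(1-\alpha)(s_1a_j\pm s_2h_j)+\beta(1\pm\delta s_1s_2\sigma_j)\big(s_1(S_aa)_j\pm s_2(S_hh)_j\big)=s_1a_j^+\pm s_2h_j^+.
$$

In the other two coordinates, the multiple is $\beta(1+\delta\sigma_j)$ wherever the indicator in (14) is nonzero. This gives the formulas for $z^+$ and $\zeta^+$. ∎

## 9. Simulation by $NK$-means

We now prove the main results. We first show that the reduced system is a relay network up to scale. We then show that it executes the controller, and finally we determine the limit of $NK$-means.

### 9.1 Choice of parameters

Take the controller of Lemma 4. Let $\mathcal J$ consist of six register ports, the port $\star$, and enough further ports to encode the controller's state by signs, with at least one unused code. A vector $B\in\{\pm1\}^{\mathcal J}$ records a state and six answers, and so determines a next state. If the code is unused, we take the next state to be the initial state. Define $\Phi(B)$ from this next state:

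- On the code ports, $\Phi(B)$ is its code.
- At $\star$, it is $-1$ if the state is final and $+1$ otherwise.
- At a register port, it is $1$, $-61$ or $-1$ according as the command is *up*, *down* or *read*.

Let $B(-1)$ carry an unused code. Apply Lemma 5 with $\theta=1-\alpha^2/20$ and $\epsilon=\alpha/10$, taking $\tau$ large enough that $60q^2\le1/2$. Since $R$ has spectral radius less than one, there is a constant $\Xi$ with $\|\xi(t)\|_\infty\le\Xi$ along every finite or infinite $\nu$-run from $\xi(0)$, whatever its inputs.

We next symmetrize $R$. For a small rational $\eta>0$, let $w_j$ equal $\eta^{-2}$, $\eta^{-1}$ and $1$ on the first, second and third blocks, and let $D=\operatorname{diag}(w)$. Define

$$
\Theta_{jk}=\Theta_{kj}=R_{jk}\,w_j/w_k\qquad\text{whenever }w_j\le w_k.
$$

As $\eta\to0$, the matrix $D^{-1}\Theta D$ tends to $R$, and $\Theta$ tends to the block diagonal part of $R$. Fix $\eta$ so that

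$$
\Xi\,\|D^{-1}\Theta D-R\|_\infty\le\nu/2,\qquad\|\Theta-\theta I\|_\infty\le(1-\theta)/2. \tag{17}
$$

With $\gamma=\alpha/(20|\mathcal I|)$, set

$$
S_a=-cI-\gamma\Big(I-\frac{ww^\top}{\|w\|^2}\Big),\qquad S_h=\frac{1-\alpha}{\alpha}(\Theta-I).
$$

For $c\le\alpha/20$ we have $\|S_a\|_\infty\le\alpha/10$ and $\|S_h\|_\infty\le3\alpha/40$, so (11) holds.

Let $\lambda=1-\alpha-\beta c$ and $\kappa=\beta c\delta/\lambda$, and note that $\kappa\le\delta$. Introduce a scalar *amplitude* $A$ and vectors $v,\xi$ by

$$
a=A(w+v),\quad v\perp w,\qquad h=\kappa A\,D\xi. \tag{18}
$$

**Lemma 7.** *Suppose that $c$ and $\delta$ are sufficiently small. Start (16) with $A(0)>0$, $v(0)=0$ and the vector $\xi(0)$ of Lemma 5. Then for all $t$,*

$$
\|v(t)\|\le\kappa,\qquad A(t+1)=\lambda A(t)\big(1+O(\delta\kappa)\big), \tag{19}
$$

*and $(\xi,\sigma)$ is a $\nu$-run of $R$ with inputs*

$$
y_j=\frac{z_j^2}{4\kappa A^2w_j(w_j+v_j)}. \tag{20}
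$$

**Proof.** The implied constants in this proof do not depend on $c$, $\delta$, $t$, $A(0)$ or $z(0)$. Suppose inductively that $A>0$, $\|v\|\le\kappa$ and $\|\xi\|_\infty\le\Xi$. Then

$$
4a_jh_j+z_j^2=4\kappa A^2w_j(w_j+v_j)(\xi_j+y_j),
$$

so the signs in (16) agree with those in (6).

Since $S_aa=-A(cw+(c+\gamma)v)$, we have

$$
a^+=A\big[\lambda w+(\lambda-\beta\gamma)v+O(\delta\kappa)\big].
$$

Projecting onto $w$ gives the formula for $A^+$. Projecting onto $w^\perp$ gives

$$
\|v^+\|\le\big(1-\beta\gamma/\lambda+O(\delta)\big)\kappa\le\kappa
$$

for small $\delta$, because $\beta\gamma/\lambda\ge\alpha\gamma/2$.

For the update of $h$, we have

$$
(1-\alpha)I+\beta S_h=\lambda\big(\Theta+O(c+\delta)\big),\qquad
\beta\delta\,\Sigma S_aa=-\lambda\kappa A\big(D\sigma+O(\delta)\big).
$$

Substituting into (16) and using (18), we obtain

$$
\xi^+=D^{-1}\Theta D\,\xi-\sigma+O(c+\delta).
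$$

By (17), this is a step of a $\nu$-run when $c$ and $\delta$ are small. In particular $\|\xi^+\|_\infty\le\Xi$, which completes the induction. ∎

Fix a positive rational $c\le\min\{\alpha/20,\,1/(6P)\}$ small enough for Lemma 7. This fixes $\Pi$, and we denote its least entry by $\pi$.

Below we require finitely many further times that $\delta$ be small, always in terms of constants that are already fixed. Since $\delta\le1/(d+1)$, a single large $d$ meets all these requirements for every $\rho$. This choice of $d$ determines $G$. In particular, (19) and $\kappa=O(c\delta)$ allow us to assume that

$$
A(t+1)\le(1-\alpha)A(t). \tag{21}
$$

### 9.2 The seed and the computation

Define the tolerance $E$, the value $V_j$ of each register port, and the *trigger level* $Z$ by

$$
E=\Big(\log\frac{1+\kappa}{1-\kappa}\Big)^{-1},\qquad
V_j=-E\log\frac{z_j^2}{4\kappa q^2A^2},\qquad
Z=\frac{\zeta}{2\kappa q^2A^2}.
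$$

For small $\delta$ we have $100\le E\le1/(2\kappa)$. Put $r_0=\alpha^2\delta\pi/4$.

The seed is the encoding (14) of a rational reduced state that is as in Lemma 7 and has the following properties.

- **(S1)** The values $V_j(0)$ are within $1$ of (5), and $0<Z(0)\le1/2$.
- **(S2)** We have $y_o(0)\ge2Y$, and $z_j(0)=0$ at all ports other than $o$ and the registers.
- **(S3)** Every head has norm at most $r_0$.
- **(S4)** The denominators, in lowest terms, of $\zeta(0)$ and of the six register entries $z_j(0)$ are divisible by an odd prime $\mathfrak p$. This prime divides no numerator or denominator of $\alpha,\beta,\delta,r$, of the nonzero entries of $S_a,S_h,a(0),h(0)$, or of the finitely many possible multipliers of $z_j$ and $\zeta$ in (16).

Such a state can be computed from $\rho$ and $n$. First choose a rational ratio $z_o(0)/A(0)$ satisfying (S2). Under (S1), all heads are $O(A(0))$, so a small rational $A(0)$ ensures (S3). Next choose $\mathfrak p$. Finally, (S1) allows each of the seven remaining numbers to range over an interval with computable endpoints, and rationals with denominator divisible by $\mathfrak p$ are dense.

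**Lemma 8.** *Run the reduced system from this state for all $t\ge0$.*

*(i) The differences (15) are never zero.*

*(ii) If $\mathfrak M$ does not halt on $n$, then $Z(t)\le1/2$ for all $t$.*

*(iii) If $\mathfrak M$ halts on $n$, then $Z(lP)\to\infty$ as $l\to\infty$, but $Z(t)\le1/2$ for all $t$ up to the running time of $\mathfrak M$.*

*In both cases, $Z(t+1)\le(1+O(\delta))Z(t)$ for all $t$.*

**Proof.** We regard the time interval $[lP,(l+1)P)$ as cycle $l$.

**Claim 1.** *The inputs (20) always satisfy (7), and the vectors $B(l)$ describe an $E$-valid execution of the controller with registers $V_j(lP)$.*

The entry $z_o$ is multiplied by $1-\alpha$ at every step. By (21), the ratio $z_o^2/A^2$ does not decrease, so $y_o\ge Y$ always. The only other nonzero inputs are at the registers, where

$$
y_j/q^2=\exp(-V_j/E)/(1+v_j). \tag{22}
$$

At a register, $z_j^2$ is multiplied by $\lambda^2(1-\kappa\sigma_j)^2=\lambda^2(1-\kappa^2)\exp(-\sigma_j/E)$. Hence

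$$
V_j(t+1)=V_j(t)+\sigma_j(t)-E\log\frac{(1-\kappa^2)\lambda^2A(t)^2}{A(t+1)^2}. \tag{23}
$$

The last term is exactly the same for all registers. By (19) it is $O(E\delta\kappa)=O(\delta)$, so we may assume that its size is at most $1/(100P)$.

Suppose that the claim holds for the cycles before cycle $l$. Lemma 4 gives $V_j(lP)\ge-3E-20$. We proceed through cycle $l$ one step at a time. As long as Lemma 5 has applied, the register signs after time $lP$ have alternated, so (23) gives

$$
V_j(t)\ge V_j(lP)-3\ge-4E.
$$

By (22), $y_j(t)\le60q^2\le1/2$. Thus (7) holds, and Lemma 5 applies at time $t$ as well.

Since $P-1$ is even, the alternating signs cancel over the cycle, and (23) yields (4). The answer $B_j(l)$ is the sign of a number within $\epsilon$ of

$$
\Phi_j(B(l-1))+y_j(lP)/q^2.
$$

The second term lies in $[0,60]$, so *up* and *down* are answered correctly. By (22), this term is below $1/2$ when $V_j\ge E$ and above $2$ when $V_j\le-E$, so *read* is answered correctly. The code ports and $\star$ have zero input and take the signs prescribed by $\Phi$. This proves Claim 1.

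We now prove (i). By (S4) and (16), the entries of $a(t)$ and $h(t)$ have denominators prime to $\mathfrak p$. The denominators of $\zeta(t)$ and of the register entries $z_j(t)$ remain divisible by $\mathfrak p$.

At a register port, $z_j^2$ is therefore the unique term of (15) with the highest power of $\mathfrak p$ in its denominator. At a trigger agent, the same is true of $\psi^2\zeta^2$. In both cases the sum is nonzero. At every other agent, (15) is a nonzero multiple of $\xi_j+y_j$, which is nonzero by items 1 and 3 of Lemma 5.

It remains to follow $Z$. We have $\sigma_\star=-1$ exactly at the first step of each cycle spent in a final state. When $\sigma_\star=1$, equation (12) shows that $\zeta$ is multiplied by

$$
(1-\alpha-\alpha c)^2=\lambda^2(1-\kappa)^2.
$$

By (19), $Z$ is then multiplied by a number in $[1-3\kappa,1]$. Thus $Z\le1/2$ until a final state is reached. This proves (ii) and the second assertion of (iii).

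When $\sigma_\star=-1$, the multiplier of $\zeta$ is larger by

$$
2\beta c'\delta\ \ge\ \beta\delta\ =\ \lambda\kappa/c\ \ge\ 6P\kappa\lambda^2.
$$

The multiplier of $Z$ then lies between $(1-3\kappa)(1+6P\kappa)$ and $1+O(\delta)$. Over each cycle in a final state, $Z$ grows by a factor of at least $(1-3P\kappa)(1+6P\kappa)$. This exceeds one for small $\delta$, which completes the proof. ∎

### 9.3 The limit

**Proof of Theorem 1.** Run $NK$-means from the seed above. Let $t_0$ be the first time at which some agent is not compliant, with $t_0=\infty$ if there is none. By Lemma 6, $\mathbf x_t$ encodes the reduced state for all $t\le t_0$.

By Lemma 8(i), an agent with encoded heads has no tie. By (15), it is compliant unless it is a trigger agent. For a trigger agent, dividing (15) by $4\kappa q^2A^2$ gives

$$
g\mp\psi Z,\qquad\text{where}\quad g=(1+v_\star)\,\xi_\star/q^2+\psi^2Z\zeta/2.
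$$

We have $0<\zeta\le r_0\le\delta$ and $|v_\star|\le\delta$. Whenever $Z\le2$, Lemma 5 therefore gives, for small $\delta$,

$$
|g-\sigma_\star|\le2\epsilon\quad\text{if }P\mid t,\qquad\qquad g>2\ \text{ and }\ \sigma_\star=1\quad\text{otherwise}. \tag{24}
$$

In that case the agent is compliant exactly when $|\psi|Z<|g|$.

**The machine does not halt.** Here $Z\le1/2$ always, so (24) gives $t_0=\infty$. The variables $A$, $z$ and $\zeta$ tend to zero, while $v$ and $\xi$ are bounded. Hence $\mathbf x_t\to\mathbf 0$. The alternating signs in Lemma 5 change the partition in every cycle. This proves (i).

**The machine halts.** Call an agent *correct* if it assigns $\mathbf e$ to head 1 and $-\mathbf e$ to head 2, without a tie. Let $\mathcal S$ be the set of trigger agents with $\psi=1$.

**Claim 1.** *The time $t_0$ is finite and exceeds the running time of $\mathfrak M$. At time $t_0$, the agents in $\mathcal S$ are correct. All other agents are compliant at both $t_0$ and $t_0+1$.*

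Let $t_1$ be the first multiple of $P$ at which $Z>1+2\epsilon$. It exists by Lemma 8. Since $Z$ grows by a factor of at most $1+O(\delta)$ per step, we have $Z\le1+3\epsilon$ on $[0,t_1+1]$ for small $\delta$. Thus (24) applies on this interval. Agents of $\mathcal S$ with encoded heads are not compliant at $t_1$, so $t_0\le t_1$.

Our choices $r=1-\alpha/2$ and $\epsilon=\alpha/10$ give

$$
r(1+3\epsilon)<1-2\epsilon.
$$

Hence every agent outside $\mathcal S$ is compliant on $[0,t_1+1]$ as long as its own heads are encoded. By Lemma 6, this covers the times $t_0$ and $t_0+1$.

The agents of $\mathcal S$ share the same value of $g$, so at $t_0$ they all have $Z>|g|$. This means that $g-Z<0<g+Z$, so they are correct. Also $Z(t_0)>1-2\epsilon>1/2$, so Lemma 8(iii) gives the lower bound on $t_0$. This proves Claim 1.

**Claim 2.** *Every agent is correct at every time $t\ge t_0+2$.*

Every head is a convex combination of initial heads and data points. Its component orthogonal to $\mathbf e$ therefore has norm at most $r_0$, and its third coordinate lies in $[-1,1]$. Consequently an agent is correct whenever

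$$
\langle\mathbf x^1,\mathbf e\rangle\ge r_0\qquad\text{and}\qquad\langle\mathbf x^2,-\mathbf e\rangle\ge r_0. \tag{25}
$$

Indeed, (25) gives $\|\mathbf x^1-\mathbf e\|^2\le r_0^2+(1-r_0)^2<1<\|\mathbf x^2-\mathbf e\|^2$, and the same argument applies to $-\mathbf e$.

A compliant update is a convex combination of existing heads and the origin. So all heads have norm at most $r_0$ at time $t_0$. At time $t_0+1$, both inner products in (25) are at least $\alpha\delta-r_0\ge r_0$ on $\mathcal S$, and at least $-r_0$ elsewhere. At that time the agents in $\mathcal S$ are correct and all others are compliant.

In the next update, every agent gives total weight at least $\alpha\pi d/(d+2)\ge\alpha\pi/2$ to heads of agents in $\mathcal S$. The data contribute nonnegatively to both inner products. At time $t_0+2$, both inner products are thus at least

$$
\alpha^2\delta\pi/2-r_0=r_0
$$

at every agent. Once (25) holds everywhere, the correct updates preserve it. This proves Claim 2.

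For $t\ge t_0+2$, equation (1) becomes

$$
\mathbf x_m^1(t+1)-\mathbf e=(1-\alpha)\big(\mathbf x_m^1(t)-\mathbf e\big)+\frac{\alpha(1-\delta)}d\sum_{m'\in\Omega_m}\big(\mathbf x_{m'}^1(t)-\mathbf e\big).
$$

So $\max_m\|\mathbf x_m^1-\mathbf e\|$ contracts by the factor $1-\alpha\delta$ at each step. The same holds for head 2 and $-\mathbf e$, and hence $\mathbf x_t\to\mathbf x^*$.

The only partition in $\mathcal U_{\mathbf x^*}$ is the one in which every agent is correct. The partition $\mathcal C_{t_0}$ is formed at time $t_0-1$, when every agent is compliant. Therefore $T(\mathbf x_0)>t_0$, which proves (ii). ∎

**Proof of Corollary 2.** Apply Theorem 1 to a machine with undecidable halting set. An algorithm for either question in (i) would decide halting. So would an approximation as in (ii), since $\|\mathbf x^*\|\ge1$. Given a bound as in (iii), we could decide halting by computing the seed, evaluating the bound, and running the machine for that many steps. ∎

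**Proof of Corollary 3.** Use the same graph. Agents at the port $\star$ hold the points $\pm(0,1)$, and every other agent holds two copies of the origin. Obtain the planar seed by adding the second and third coordinates in (14). These coordinates are supported on different ports, because $z_\star=0$. Thus (15) and Lemma 6 remain valid, and the analysis is unchanged through time $t_0$. In particular, $\mathbf x_t\to\mathbf 0$ if the machine does not halt.

Suppose that it halts. Any partition $\mathcal C$ in which each agent keeps its two points together satisfies

$$
Q^\rho(\mathbf 0)\le J^\rho(\mathbf x,\mathcal C)\le Q^\rho(\mathbf 0)+O(\|\mathbf x\|^2)\qquad\text{for all }\mathbf x, \tag{26}
$$

since each agent's points sum to zero. Hence $Q^\rho(\mathbf x_{t_0})\le Q^\rho(\mathbf 0)+O(r_0^2)$. At time $t_0$ the agents in $\mathcal S$ separate their points, so some head moves by at least $\alpha\delta-2r_0$.

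We may replace $r_0$ in (S3) by a smaller positive number that depends only on the instance and $\rho$. For a sufficiently small choice, (3) gives

$$
Q^\rho(\breve{\mathbf x})\le Q^\rho(\mathbf x_{t_0+1})<Q^\rho(\mathbf 0).
$$

Thus $\breve{\mathbf x}\ne\mathbf 0$. By (26), $\mathcal C_{t_0}\notin\mathcal U_{\breve{\mathbf x}}$, so $T(\mathbf x_0)>t_0$. The conclusions follow as in Corollary 2. ∎

## 10. Conclusions

We asked whether the convergence theorem for $NK$-means can be supplemented by a bound on the convergence time, or by a stopping rule that certifies closeness to the limit. Theorem 1 shows that neither is possible for arbitrary seeds, whatever the value of $\rho$, even when all agents hold the same two points. Any such guarantee must therefore restrict the instance or the initialization, or change the algorithm.

Our construction leaves open the case $p=1$ and the case in which all agents share the same initial heads. It also relies on the normalization by cluster size in (1), so it does not cover the gradient update of Armacki et al. (2024).

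## Appendix A

**Glossary of Frequently Used Notation.**

- $E$, $V_j$, $B_j$: reading tolerance, register values and answers.
- $\mathcal I$, $\mathcal J$, $o$, $\star$: all ports, controller ports, bias port and trigger port.
- $R$, $\xi$, $\sigma$, $y$, $\nu$: matrix, state, signs, inputs and noise tolerance of the relay network.
- $P=3\tau$: length of a cycle.
- $q=\theta^{\tau-1}$: decay over one phase.
- $\Pi$, $\pi$, $d$: matrix of edge fractions between types, its least entry, and the degree of $G$.
- $(a,h,z,\zeta)$: the reduced state.
- $A$, $Z$: amplitude and trigger level.
- $\delta=1/(\rho d+1)$, $\beta=\alpha/(1+\delta)$, $\lambda=1-\alpha-\beta c$, $\kappa=\beta c\delta/\lambda$.

Given $\alpha$ and $\mathfrak M$, the constants are chosen in the order $\tau,\nu,\eta,c,d$. None of them depends on $\rho$ or $n$.
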